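\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\providecommand{\R}{\mathbb{R}}
\providecommand{\Id}{\mathrm{Id}}
\providecommand{\dd}{\mathrm{d}}
\providecommand{\tr}{\operatorname{tr}}
\providecommand{\End}{\mathrm{End}}
\providecommand{\Ric}{\mathrm{Ric}}
\providecommand{\cF}{\mathcal{F}}
\providecommand{\cE}{\mathcal{E}}
\providecommand{\cC}{\mathcal{C}}
\providecommand{\bF}{\mathbf{F}}

\begin{document}
\title{Path Attributions on Riemannian Manifolds: A Converse to the Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Costanza and Simpson showed that attribution methods defined by paths on a Riemannian manifold satisfy the axioms of Integrated Gradients. We determine exactly which attributions of finitely many networks a path can produce, and deduce a converse. In dimension at least three, every bounded method satisfying the axioms agrees, on any finite set of networks, with the method of a single path. This holds in Euclidean space and for an open dense set of metrics on every closed manifold. On a closed manifold with restricted holonomy $SO(n)$, it holds if and only if the metric is determined up to scale by its unparametrised geodesics.
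\end{abstract}

\section{Introduction}
An attribution method explains a prediction of a neural network by sharing it among the input directions. There is no ground truth for such an explanation, so methods are usually justified by axioms. Integrated Gradients (IG) \cite{sty}, which integrates the gradient along a path from a base-point, is the standard example.

Zaher et al. \cite{zaher} take this path to be a geodesic of an embedded data manifold. Costanza and Simpson \cite{cs} use parallel transport to attach a path attribution form to any curve in an abstract Riemannian manifold. Their main result \cite[Theorem 2]{cs} is that the resulting methods, which include Riemannian Integrated Gradients (RIG), satisfy Riemannian versions of the axioms of IG.

The converse asks whether the axioms force a method to come from paths. Building on Friedman \cite{friedman}, Lundstrom et al. \cite{lhr} show that the axioms, together with an additional positivity axiom, characterise averages of monotone path methods. Lundstrom and Razaviyayn \cite{lr} characterise IG itself by further axioms, and Zhang et al. \cite{zhang} prove uniqueness of the attribution rule once a path is given. All of these results concern a fixed basis of $\R^n$. We know of no converse on a curved space.

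We find the exact range of the path attribution form on any finite set of networks, for every connected Riemannian manifold (Theorem~\ref{thm:range}). This gives a converse to \cite[Theorem 2]{cs} which needs neither positivity nor averaging: at each point to explain, one path reproduces the attributions of finitely many given networks in all directions. In dimension $n\geq 3$ the results are as follows.
\begin{itemize}
\item The converse holds in Euclidean space and on flat tori (Theorem~\ref{thm:flat}).
\item On a closed manifold which is simply connected or has irreducible restricted holonomy, all obstructions are detected by one finite-dimensional space of networks (Theorem~\ref{thm:finite}).
\item On a closed manifold with restricted holonomy $SO(n)$, the converse is equivalent to geodesic rigidity (Theorem~\ref{thm:rigid}). It fails on round spheres, and holds for an open dense set of metrics on every closed manifold (Theorem~\ref{thm:generic}).
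\end{itemize}

Section 2 states the axioms and explains why the restrictions to $n\geq3$ and to finitely many networks are needed. Section 3 computes the range of the path attribution form and then treats the three cases above.

\section{Attribution Methods and Their Axioms}
This section fixes the setting, which is that of \cite{cs} with the base-point made explicit. Let $(M,g)$ be a connected Riemannian manifold of dimension $n\geq2$, without boundary. A \textit{network} is an element of $C^\infty(M)$, so implementation invariance is automatic. Curves are piecewise smooth. They can be made smooth by reparametrisation, which changes nothing below. We write $P_{\gamma(t)}$ for parallel transport along $\gamma$ up to time $t$, acting on all tensors, and $P_\gamma=P_{\gamma(1)}$.

We use $g=\langle\cdot,\cdot\rangle$ to identify symmetric tensors, forms and endomorphisms. We put $x\odot y=\frac12(x\otimes y+y\otimes x)$, and $T_0$ denotes the trace-free part of $T$.

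\begin{definition}
An attribution method assigns a number $A_u(o,p,F)$ to each base-point $o$, point $p$, unit vector $u\in T_pM$ and network $F$. It is admissible if it satisfies Axioms \textbf{L}, \textbf{S}, \textbf{C} and \textbf{B} below.
\end{definition}

\begin{enumerate}
\item[\textbf{L}] Linearity: $A_u(o,p,F)$ is linear in $F$.
\item[\textbf{S}] Sensitivity: If $\dd F(P_\gamma u)=0$ for every curve $\gamma$ starting at $p$, then $A_u(o,p,F)=0$.
\item[\textbf{C}] Completeness: $\sum_iA_{u_i}(o,p,F)=F(p)-F(o)$ for every orthonormal basis $(u_i)$ of $T_pM$.
\item[\textbf{B}] Boundedness: For each $(o,p)$ there are a compact set $D$ and constants $c,k$ such that $|A_u(o,p,F)|\leq c\|F\|_{C^k(D)}$ for all $u$ and $F$.
\item[\textbf{II}] Isometry invariance: $A_{\dd s_pu}(s(o),s(p),F\circ s^{-1})=A_u(o,p,F)$ for every isometry $s$.
\end{enumerate}

Sensitivity is written out in \cite{cs} only for $\R^n$. Our version reduces to it there and singles out no path. Axiom \textbf{B} is a regularity condition which we add, and which every path method satisfies. Our positive results do not need Axiom \textbf{II}, while the counterexample in Theorem~\ref{thm:rigid} satisfies it.

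Put $V=T_pM$. For a curve $\gamma:[0,1]\to M$ from $p$ to $o$, the symmetrised path attribution form of \cite{cs} is
\begin{equation}
Q_\gamma(F)=-\int_0^1P_{\gamma(t)}^{-1}\big(\nabla F\odot\gamma'(t)\big)\,\dd t\ \in S^2V .
\end{equation}
A \textit{path method} has attributions $Q_\gamma(F)(u,u)$, and is admissible by \cite[Theorem 2]{cs}. If $\lambda\gamma$ denotes a loop $\lambda$ at $p$ followed by $\gamma$, then
\begin{equation}\label{eq:concat}
P_{\lambda\gamma}=P_\gamma P_\lambda,\qquad Q_{\lambda\gamma}=Q_\lambda+P_\lambda^{-1}Q_\gamma .
\end{equation}

\begin{proposition}\label{prop:gleason}
Let $n\geq3$ and let $A$ be admissible. For each $(o,p)$ there is a continuous linear map $Q:C^\infty(M)\to S^2V$ with $A_u(o,p,F)=Q(F)(u,u)$ and $\tr Q(F)=F(p)-F(o)$.
\end{proposition}
\begin{proof}
Gleason's theorem \cite{gleason} states that, for $n\geq3$, a non-negative function on the unit sphere of $\R^n$ with the same sum over all orthonormal bases is the restriction of a quadratic form. By \textbf{B} and \textbf{C}, it applies to $u\mapsto A_u(o,p,F)$ after adding a constant. Linearity, continuity and the trace of $Q$ follow from \textbf{L}, \textbf{B} and \textbf{C}. \qed
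\end{proof}

\begin{definition}
A method $A$ is realised at $(o,p)$ on a subspace $\cF\subset C^\infty(M)$ if there is a curve $\gamma$ from $p$ to $o$ such that $A_u(o,p,F)=Q_\gamma(F)(u,u)$ for all unit $u$ and all $F\in\cF$. We say that $(M,g)$ has the path property if every admissible method is realised at every $(o,p)$ on every finite-dimensional $\cF$.
\end{definition}

The path property is the converse we are after. The curve may depend on $\cF$, and this cannot be avoided.

\begin{remark}
On any $M$, choose independent $x,y\in V$ and let $L$ be the Hessian of $F$ at $p$. The form $Lx\odot y-Ly\odot x$ is trace-free. It vanishes on $(u,u)$ under the hypothesis of \textbf{S}, which gives $Lu=0$. Adding it to $Q_\gamma(F)$ therefore gives an admissible method. This method is not bounded by any $C^1$ norm, so no curve realises it on all of $C^\infty(M)$.
\end{remark}

\begin{remark}
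The plane does not have the path property. Put $a=\langle p-o,u\rangle u$. The Shapley value $A_u=\frac12\big(F(o+a)-F(o)+F(p)-F(p-a)\big)$ is admissible on $\R^2$. For $o=0$, $p=(1,0)$, $F=x_1^3$ and $u=(\cos t,\sin t)$, it equals $\frac12+\frac1{32}(15\cos2t+\cos6t)$. This is not a quadratic form in $u$.
\end{remark}

\section{Path Attributions on Riemannian Manifolds}
We first find a family of identities which every path attribution form satisfies, and show that there are no other constraints. We then decide when these identities follow from the axioms. Throughout, $H\subset O(V)$ is the holonomy group at $p$, $H^0$ is the restricted holonomy group and $\mathfrak h$ is their Lie algebra.

\subsection{The Range of the Path Attribution Form}
Let $\cC$ be the space of endomorphisms of $S^2V$ which commute with $H$, or equivalently the space of parallel endomorphisms of $S^2TM$. For $\bF=\sum_jF_j\Phi_j\in C^\infty(M)\otimes\cC$ and a linear map $Q$ from networks to $S^2V$, put $Q[\bF]=\sum_j\Phi_jQ(F_j)$.

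\begin{definition}
A conservation law is a pair $(\bF,\sigma)$, where $\sigma$ is a smooth section of $S^2TM$ and
\begin{equation}\label{eq:law}
\nabla_X\sigma=\sum_j\Phi_j(\nabla F_j\odot X)\qquad\text{for all }X\in TM.
\end{equation}
It is a law over $\cF$ if $\bF\in\cF\otimes\cC$.
\end{definition}

Integrating (\ref{eq:law}) along a curve $\gamma$ from $p$ to $o$ gives
\begin{equation}\label{eq:necessary}
Q_\gamma[\bF]=\sigma_p-P_\gamma^{-1}\sigma_o .
\end{equation}

To see that nothing else constrains $Q_\gamma$, we regard it as the translation part of a holonomy transformation. The idea of separating translations from a fixed point comes from the theory of affine holonomy \cite[Chapter IV]{kn}. Chitour and Kokkonen \cite{ck} use it for rolling manifolds.

Fix a finite-dimensional $\cF$ with basis $F_1,\dots,F_m$. We identify linear maps $\cF\to S^2V$ with elements of $Z=(S^2V)^m$, on which $H$ acts orthogonally. Let $\beta_X=(\nabla F_k\odot X)_{k=1}^m$, and consider the connection
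\[
\widehat\nabla_X(Y,z,s)=(\nabla_XY,\ \nabla_Xz-s\beta_X,\ X(s))
\]
on $TM\oplus(S^2TM)^m\oplus\R$. The inverse of its transport around a loop $\lambda$ is $(Y,z,s)\mapsto(P_\lambda^{-1}Y,P_\lambda^{-1}z+sQ_\lambda,s)$. Its holonomy group is therefore
\[
G=\{(P_\lambda^{-1},Q_\lambda):\lambda\text{ a loop at }p\}\subset O(V)\ltimes Z .
\]
The null-homotopic loops give a connected normal Lie subgroup $G^0$. By the Ambrose--Singer theorem \cite[Theorem II.8.1]{kn}, its Lie algebra $\mathfrak g$ is spanned by the curvature endomorphisms of $\widehat\nabla$ transported to $p$. In particular it contains, for each curve $\gamma$ from $p$ and $x,y\in V$, the element
\begin{equation}\label{eq:curv}
\Big(R^\gamma(x,y),\ -\big(L_kx\odot y-L_ky\odot x\big)_{k=1}^m-R^\gamma(x,y)Q_\gamma\Big).
\end{equation}
Here $R^\gamma$ and $L_k$ are the Riemann tensor and the Hessian of $F_k$ at $\gamma(1)$, moved to $p$ by $P_\gamma^{-1}$. Indeed, the curvature of $\widehat\nabla$ is $(R,-\dd^\nabla\beta)$, and the last term arises from conjugation with the translation by $Q_\gamma$.

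The $R^\gamma(x,y)$ span $\mathfrak h$, so the projection $\mathfrak g\to\mathfrak h$ is onto. Its kernel $\mathfrak t\subset Z$ is $H$-invariant, since $G$ normalises $\mathfrak g$. Moreover,
\begin{equation}\label{eq:transl}
(\Id,a)=\exp(0,a)\in G^0\qquad\text{for all }a\in\mathfrak t .
\end{equation}
Let $\Pi$ be the orthogonal projection of $Z$ onto $N=\mathfrak t^\perp$. It commutes with $H$, so $G$ acts on $N$ by $(h,a)\cdot z=hz+\Pi a$.

\begin{proposition}\label{prop:fixed}
If $M$ is simply connected or $H^0$ is irreducible, then $G$ has a fixed point in $N$.
\end{proposition}
\begin{proof}
Define $\theta:\mathfrak h\to N$ by $\theta(K)=\Pi a$ for any $(K,a)\in\mathfrak g$. This is well defined and linear, and
\[
\theta([K,K'])=K\theta(K')-K'\theta(K).
\]
Split $N=N'\oplus N''$ orthogonally, where $N'$ consists of the vectors killed by $\mathfrak h$. Both summands are $H$-invariant.

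We claim that $\theta(\mathfrak h)\subset N''$. By \cite[Theorem IV.5.4]{kn}, applied to the universal cover, there is an orthogonal splitting $V=V_0\oplus\dots\oplus V_r$ such that $H^0$ is a product of $r$ non-trivial groups, the $i$-th acting irreducibly on $V_i$ and trivially on the other summands. Since $R^\gamma$ takes values in $\mathfrak h$, its pair symmetry shows that $R^\gamma(V_i,V_j)=0$ unless $i=j\geq1$. Hence $\mathfrak h$ is spanned by the $R^\gamma(x,y)$ with $x,y$ in a common $V_i$, $i\geq1$.

Let $T=(T_k)\in N'$. Each $T_k$ is symmetric and commutes with $\mathfrak h$, so it preserves $V_i$ and acts there as a scalar $t_k$. Also $T$ is orthogonal to $\mathfrak hZ$, and so to the last term of (\ref{eq:curv}). For $x,y\in V_i$ we obtain
\[
\langle T,\theta(R^\gamma(x,y))\rangle=-\sum_kt_k\big(\langle L_kx,y\rangle-\langle L_ky,x\rangle\big)=0,
\]
because Hessians are symmetric. This proves the claim.

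Next we use the Casimir argument from Whitehead's lemma. Let $(K_i)$ be an orthonormal basis of $\mathfrak h$ for the inner product $-\tr(KK')$. The operator $\Omega=\sum_iK_i^2$ on $N''$ is negative definite and commutes with $\mathfrak h$. For $K\in\mathfrak h$,
\[
K\sum_iK_i\theta(K_i)=\sum_i[K,K_i]\theta(K_i)+\sum_iK_i\theta([K,K_i])+\Omega\theta(K).
\]
The two sums on the right cancel, as $\operatorname{ad}K$ is skew. Thus $z_*=-\Omega^{-1}\sum_iK_i\theta(K_i)$ satisfies $Kz_*+\theta(K)=0$ for all $K$, and is fixed by $G^0$.

If $M$ is simply connected, then $G=G^0$ and we are done. If $H^0$ is irreducible, the components of any $T\in N'$ are multiples of $g$. As $\tr Q_\lambda(F)=0$ for every loop, $\Pi Q_\lambda\in N''$, and so $G$ preserves $N''$. The point $z_*$ is the only fixed point in $N''$ of the normal subgroup $G^0$. It is therefore fixed by $G$. \qed
\end{proof}

\begin{theorem}\label{thm:range}
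Suppose that $M$ is simply connected or $H^0$ is irreducible. Let $\cF$ be a finite-dimensional space of networks, $Q:\cF\to S^2V$ a linear map and $\gamma_0$ a curve from $p$ to $o$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a curve $\gamma$ from $p$ to $o$ with $P_\gamma=P_{\gamma_0}$ and $Q=Q_\gamma$ on $\cF$.
\item[(b)] Every conservation law $(\bF,\sigma)$ over $\cF$ satisfies
\begin{equation}\label{eq:identity}
Q[\bF]=\sigma_p-P_{\gamma_0}^{-1}\sigma_o .
\end{equation}
\end{enumerate}
On an arbitrary connected $M$, we have $Q=Q_\gamma$ on $\cF$ for some curve $\gamma$ from $p$ to $o$ if and only if (b) holds on the universal cover for a lift of some such curve $\gamma_0$.
\end{theorem}
\begin{proof}
By (\ref{eq:necessary}), (a) implies (b). For the converse, let $z_*$ be the fixed point of Proposition~\ref{prop:fixed}. For $q\in M$ and a curve $\gamma$ from $p$ to $q$, set
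\[
\Sigma_q=P_\gamma(z_*-\Pi Q_\gamma)\in(S^2T_qM)^m.
\]
Any other curve from $p$ to $q$ has the form $\lambda\gamma$, up to retracing, which affects neither the transport nor the attribution form. By (\ref{eq:concat}) and $z_*=P_\lambda^{-1}z_*+\Pi Q_\lambda$, it gives the same value of $\Sigma_q$. Prolonging $\gamma$ by short geodesics shows that $\Sigma$ is smooth, and differentiating along a curve gives $\nabla_X\Sigma=\Pi\beta_X$.

Since $\Pi$ commutes with $H$, it is a matrix $(\Pi_{jk})$ with entries in $\cC$. Hence the $j$-th component of $\Sigma$, together with $\sum_kF_k\Pi_{jk}$, is a conservation law over $\cF$. Applying (b) to these $m$ laws gives
\[
\Pi Q=\Sigma_p-P_{\gamma_0}^{-1}\Sigma_o=\Pi Q_{\gamma_0}.
\]
So $Q-Q_{\gamma_0}\in\mathfrak t$. By (\ref{eq:transl}) there is a loop $\lambda$ with $P_\lambda=\Id$ and $Q_\lambda=Q-Q_{\gamma_0}$. By (\ref{eq:concat}), $\gamma=\lambda\gamma_0$ satisfies (a).

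The last statement follows because lifting a curve and a network to the universal cover does not change $Q_\gamma(F)$. \qed
\end{proof}

From now on $n\geq3$. For an admissible method, $Q$ denotes the map of Proposition~\ref{prop:gleason}.

\subsection{Euclidean Space and Flat Tori}
In these spaces every identity (\ref{eq:identity}) is a consequence of the axioms.

\begin{theorem}\label{thm:flat}
Euclidean spaces and flat tori of dimension $n\geq3$ have the path property.
\end{theorem}
\begin{proof}
Let $(\bF,\sigma)$ be a conservation law on $\R^n$, with $\bF$ periodic in the case of a torus. Fix $\ell\in S^2\R^n$ and put $f=\langle\ell,\sigma\rangle$ and $T=\sum_jF_j\Phi_j^*\ell$. Then (\ref{eq:law}) gives $\dd f=\operatorname{div}T$, so the symmetric tensor field $\tau=T-fg$ is divergence-free. By Axiom \textbf{C},
\[
\langle\ell,Q[\bF]\rangle=\sum_{a,b}Q_{ab}(T_{ab})=f(p)-f(o)+\sum_{a,b}Q_{ab}(\tau_{ab}).
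\]
On a torus this makes sense because $\dd f$ is periodic with mean zero, so that $f$ is periodic. By Theorem~\ref{thm:range}, it suffices to show that the last sum vanishes.

On a torus, expand $\tau$ in a real Fourier series, which converges in $C^\infty$. The coefficients of $\cos\langle\xi,x\rangle$ and $\sin\langle\xi,x\rangle$ annihilate $\xi$, so they are combinations of tensors $u\otimes u$ with $u\perp\xi$. Each term contributes zero by Axiom \textbf{S}.

On $\R^n$, define continuous functionals $J_a(\phi)=Q_{aa}\big(\int_0^{x_a}\phi\,\dd x_a\big)$ and put
\[
Q'_{ab}(F)=\tfrac12\big(J_a(\partial_bF)+J_b(\partial_aF)\big).
\]
Axiom \textbf{S} gives $Q'_{aa}=Q_{aa}$, and clearly $Q'(F)(u,u)=0$ when $\partial_uF=0$. Let $F=\langle\xi,x\rangle^k$, where no coordinate of $\xi$ is zero. The form $Q(F)-Q'(F)$ vanishes on $\xi^\perp$, so it equals $\xi\odot w$ for some $w$. Its diagonal entries $\xi_aw_a$ vanish, so $w=0$. Such powers span the polynomials, which are dense in $C^\infty(\R^n)$. Hence $Q=Q'$, and
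\[
\sum_{a,b}Q_{ab}(\tau_{ab})=\sum_aJ_a\Big(\sum_b\partial_b\tau_{ab}\Big)=0,
\]
as required. \qed
\end{proof}

\subsection{A Finite Test on Closed Manifolds}
In this subsection $M$ is closed, and either $M$ is simply connected or $H^0$ is irreducible. In the first case, de Rham's theorem \cite[Theorem IV.6.2]{kn} gives $M=M_1\times\dots\times M_r$, with closed factors of irreducible holonomy. In the second case we take $r=1$. Write $V=\bigoplus V_i$, $H=\prod H_i$ and $g=\sum g_i$. By polarisation, Axiom \textbf{S} gives:
\begin{enumerate}
\item[($*$)] If $F$ is constant along $M_i$ for all $i\in I$, then the bilinear form $Q(F)$ vanishes on $V_I=\bigoplus_{i\in I}V_i$.
\end{enumerate}

The space $S^2V$ is the orthogonal sum of $\operatorname{span}(g_i)$ and of the \textit{blocks} $W$. These are the trace-free parts $S^2_0V_i$, with index set $I=\{i\}$, and the spaces $V_i\odot V_j$ for $i<j$, with $I=\{i,j\}$. On a block, $H_l$ has no non-zero fixed vector if $l\in I$, and acts trivially otherwise. So distinct summands have no irreducible constituent in common, and $\cC$ preserves each of them. Let $\cC_W$ consist of the elements of $\cC$ which vanish on $W^\perp$. Every conservation law is then the sum of one law belonging to $\operatorname{span}(g_i)$ and, for each block, one law with $\bF$ valued in $\cC_W$ and $\sigma$ valued in the parallel subbundle defined by $W$.

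\begin{proposition}\label{prop:blocks}
Consider the conservation laws $(\bF,\sigma)$ belonging to a block $W$ with index set $I$. The tensors $\sigma$ which occur form a finite-dimensional space. If $\sigma=0$, then $\bF$ is constant along $M_i$ for each $i\in I$.
\end{proposition}
\begin{proof}
Both statements rest on the following fact.
\begin{enumerate}
\item[($\dagger$)] Let $\Phi\in\cC_W$ and $0\neq\xi\in V_I$. If $\Phi(\xi\odot\eta)=0$ for all $\eta\in V_I$ orthogonal to $\xi$, then $\Phi=0$.
\end{enumerate}
Indeed, let $T$ be orthogonal to $\ker\Phi$, so that $T\in W$. As $\ker\Phi$ is $H$-invariant, every $h\xi$ with $h\in H^0$ is an eigenvector of $T$. The eigenvalue is constant on this connected orbit. So $T$ is a scalar on the span of the orbit, which contains some $V_i$ with $i\in I$. If $W=S^2_0V_i$, then $T=0$ because it is trace-free. If $W=V_i\odot V_j$, then $T$ also maps $V_i$ into $V_j$, so it vanishes on $V_i$ and hence everywhere. This proves ($\dagger$).

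If $X$ is tangent to a factor outside $I$, then $\nabla F\odot X$ is orthogonal to $W$ and $\nabla_X\sigma=0$. So $\sigma$ is determined by its restriction to one copy of the closed manifold $\prod_{i\in I}M_i$. There (\ref{eq:law}) is a linear first-order system for $(\bF,\sigma)$, whose symbol at $\xi\neq0$ is
\[
(\Phi,\sigma)\longmapsto\big(X\mapsto\langle\xi,X\rangle\sigma-\Phi(\xi\odot X)\big).
\]
This is injective by ($\dagger$). An operator with injective symbol on a closed manifold has finite-dimensional kernel, which proves the first statement.

Now let $\sigma=0$ and write $\bF=\sum_{j=1}^sF_j\Phi_j$ in a basis of $\cC_W$. After transport to $p$, the tuple $(\nabla F_j)_j$ always lies in the $H$-invariant space
\[
U=\Big\{(\xi_j)\in V^s:\ \sum_j\Phi_j(\xi_j\odot X)=0\text{ for all }X\in V\Big\}.
\]
The $V_i$ are pairwise non-isomorphic irreducible modules, so $U=\bigoplus U_i$ with $U_i\subset V_i^s$. Fix $i\in I$ and let $\nabla^i$ denote the gradient along $M_i$. The orthogonal projection of $V_i^s$ onto $U_i^\perp$ is a matrix $(c_{kj})$ with entries in $\End_H(V_i)$. Regarding these as parallel endomorphisms, we have
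\[
\sum_jb\,c_{kj}\nabla^iF_j=0\qquad\text{for all }k\text{ and all }b\in\End_H(V_i).
\]
By irreducibility, each $bc_{kj}$ is a scalar plus a skew endomorphism. When we take the divergence along $M_i$, the skew part is paired with a Hessian and drops out. So $\sum_j\tr(bc_{kj})F_j$ is harmonic on each copy of $M_i$, and therefore constant on it.

Let $Y$ be a vector tangent to $M_i$ and put $a_j=Y(F_j)$. Then $\tr\big(b\sum_ja_jc_{kj}\big)=0$ for all $b$. Taking $b$ to be the adjoint of the sum gives $\sum_ja_jc_{kj}=0$ for all $k$. Thus $(a_j\xi)_j\in U_i$ for every $\xi\in V_i$, which means that $\sum_ja_j\Phi_j$ kills $\xi\odot V$. By ($\dagger$), every $a_j$ is zero. \qed
\end{proof}

\begin{theorem}\label{thm:finite}
Let $M$ be closed of dimension $n\geq3$, and suppose that $M$ is simply connected or $H^0$ is irreducible. There is a finite-dimensional space $\cE$ of networks, depending only on $(M,g)$, with the following property. An admissible method is realised at $(o,p)$ on every finite-dimensional space of networks if and only if it is realised at $(o,p)$ on $\cE$.
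\end{theorem}
\begin{proof}
For each block, choose finitely many laws whose tensors $\sigma$ form a basis of the space in Proposition~\ref{prop:blocks}. Let $\cE$ be spanned by the networks which appear in them. Suppose that $Q=Q_{\gamma_0}$ on $\cE$. By Theorem~\ref{thm:range}, it suffices to check (\ref{eq:identity}) for every law.

The chosen laws satisfy (\ref{eq:identity}) by (\ref{eq:necessary}). Any law belonging to a block differs from a combination of them by a law with $\sigma=0$. For such a law, Proposition~\ref{prop:blocks} and ($*$) show that each $Q(F_j)$ is orthogonal to $W$, so $Q[\bF]=0$.

It remains to treat a law belonging to $\operatorname{span}(g_i)$. Take $\ell$ in this span, put $f=\langle\ell,\sigma\rangle$ and write $\sum_jF_j\Phi_j^*\ell=\sum_if_ig_i$. Then (\ref{eq:law}) says that $f_i-f$ is constant along $M_i$. By ($*$) and Axiom \textbf{C},
\[
\langle\ell,Q[\bF]\rangle=\sum_i\langle g_i,Q(f_i)\rangle=\sum_i\langle g_i,Q(f)\rangle=f(p)-f(o),
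\]
which is (\ref{eq:identity}) paired with $\ell$. \qed
\end{proof}

\subsection{The Path Property and Geodesic Rigidity}
When $H^0=SO(n)$, the test networks have a classical meaning. Consider the equation
\begin{equation}\label{eq:sinjukov}
\nabla_X\sigma=\nabla F\odot X,\qquad F=\tr\sigma .
\end{equation}
By a theorem of Sinjukov (see \cite[Section 2.2]{km}), a metric $\bar g$ has the same unparametrised geodesics as $g$ if and only if
\[
\sigma=(\det\bar g/\det g)^{1/(n+1)}\,g\,\bar g^{-1}g
\]
solves (\ref{eq:sinjukov}). This formula is a bijection of positive definite tensor fields, and it permutes the constant multiples of $g$. We call $g$ \textit{geodesically rigid} if its constant multiples are the only Riemannian metrics with the same unparametrised geodesics. Let $\cE_g$ be the space of traces of solutions of (\ref{eq:sinjukov}). It contains the constants.

\begin{proposition}\label{prop:free}
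Let $H^0=SO(n)$ with $n\geq3$, and let $\cF$ be a finite-dimensional space which meets $\cE_g$ only in constants. Let $Q:\cF\to S^2V$ be any linear map which vanishes on constants and has $\tr Q(F)=F(p)-F(o)$. Then $Q=Q_\gamma$ on $\cF$ for some curve $\gamma$ from $p$ to $o$.
\end{proposition}
\begin{proof}
The $SO(n)$-module $S_0^2V$ is absolutely irreducible for $n\geq3$. So $\cC$ is spanned by the projections onto $\R g$ and $S_0^2V$, and a law over $\cF$ splits accordingly. For the first part, (\ref{eq:identity}) is the condition on the trace. The second part has the form $\nabla_X\sigma_0=(\nabla F\odot X)_0$ with $F\in\cF$. Then $\sigma_0+Fg/n$ solves (\ref{eq:sinjukov}), so $F\in\cE_g$ and $F$ is constant. Thus $\sigma_0$ is parallel and trace-free, hence zero, and both sides of (\ref{eq:identity}) vanish. Theorem~\ref{thm:range} now applies. \qed
\end{proof}

\begin{theorem}\label{thm:rigid}
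Let $M$ be closed of dimension $n\geq3$, with $H^0=SO(n)$. Then $(M,g)$ has the path property if and only if $g$ is geodesically rigid. If $g$ is not geodesically rigid, there are an admissible method satisfying Axiom \textbf{II} and a single network on which this method is not even a limit of averages of path methods.
\end{theorem}
\begin{proof}
A solution of (\ref{eq:sinjukov}) with constant trace is parallel, and so is a constant multiple of $g$. As $M$ is closed, any solution becomes positive definite after adding a large multiple of $g$. By Sinjukov's theorem, $g$ is therefore geodesically rigid exactly when $\cE_g=\R$. In that case the path property follows from Propositions~\ref{prop:gleason} and~\ref{prop:free}, since Axiom \textbf{S} makes $Q$ vanish on constants.

For the other direction, let $v=\exp_p^{-1}(o)$ when $d(o,p)$ is less than the injectivity radius of $M$, and $v=0$ otherwise. For $t\in\R$ define
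\[
A^t_u(o,p,F)=\frac{F(p)-F(o)}{n}+t\,\big(\nabla F(p)\odot v\big)_0(u,u).
\]
This satisfies \textbf{L}, \textbf{C}, \textbf{B} and \textbf{II}. It satisfies \textbf{S} because $H$ is transitive on unit vectors, so that the hypothesis of \textbf{S} forces $F$ to be constant.

Suppose that $\sigma$ solves (\ref{eq:sinjukov}) with $F=\tr\sigma$ non-constant. Choose $p$ with $\nabla F(p)\neq0$, and $o\neq p$ close to $p$. Then $\nabla F(p)\odot v$ is non-zero and has rank at most $2<n$, so its trace-free part is non-zero. On the other hand, (\ref{eq:necessary}) gives
\[
|Q_\gamma(F)(u,u)|\leq\|\sigma_p\|+\|\sigma_o\|
\]
for every curve $\gamma$ from $p$ to $o$ and every unit $u$. This bound passes to averages and limits, and $A^t$ violates it for large $t$. \qed
\end{proof}

\begin{remark}
On the unit sphere in $\R^{n+1}$, let $F(x)=b(x,x)$ for a symmetric form $b$. By the Gauss formula, the restriction $\sigma$ of $-b$ to the tangent bundle satisfies $\nabla_X\sigma=\nabla F\odot X$. Every path therefore gives the attribution $b(P_\gamma u,P_\gamma u)-b(u,u)$, and the path property fails. In contrast, closed hyperbolic manifolds of dimension $n\geq3$ have $H^0=SO(n)$ and are geodesically rigid (see \cite[Theorem 1]{km}). They have the path property.
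\end{remark}

Finally, we show that the sphere is exceptional. It is known that generic metrics are geodesically rigid; this follows, for instance, from \cite{krm}. We give a short direct argument which also controls the holonomy.

\begin{theorem}\label{thm:generic}
On every closed connected manifold of dimension $n\geq3$, the metrics with the path property contain an open and dense set in the $C^\infty$ topology.
\end{theorem}
\begin{proof}
Fix $q\in M$ and impose three conditions at $q$.
\begin{enumerate}
\item[(i)] The curvature operator on $\Lambda^2T_qM$ is invertible.
\item[(ii)] The Ricci tensor has simple eigenvalues, with unit eigenvectors $e_i$.
\item[(iii)] $(\nabla_{e_k}\Ric)(e_i,e_j)\neq0$ whenever $i,j,k$ are distinct.
\end{enumerate}
Together they define an open set of metrics. Conditions (i) and (ii) require two non-zero polynomials in the curvature tensor at $q$ not to vanish. They can be achieved by an arbitrarily small change of the $2$-jet of $g$. Then multiply $g$ by $e^{2\psi}$, where $\psi$ is a fixed cut-off function times $\varepsilon\sum_{i<j<k}x_ix_jx_k$, in normal coordinates along the $e_i$. This leaves the $2$-jet at $q$ unchanged, and adds $-(n-2)\varepsilon$ to each quantity in (iii). So the set is also dense.

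Let $g$ lie in this set. By (i) and the Ambrose--Singer theorem, $H^0=SO(n)$. Conditions (ii) and (iii) persist near $q$. Any solution $\sigma$ of (\ref{eq:sinjukov}) commutes with the Ricci tensor \cite[Lemma 1]{km}, so near $q$ it is diagonal in the frame $(e_i)$, with eigenvalues $s_i$. For distinct $i,j,k$, equation (\ref{eq:sinjukov}) gives
\[
0=(\nabla_{e_k}\sigma)(e_i,e_j)=(s_i-s_j)\langle\nabla_{e_k}e_i,e_j\rangle .
\]
The second equality also holds for $\Ric$ and its eigenvalues, so the last factor is non-zero by (iii). Hence $\sigma=sg$ near $q$. Now $X(s)g=\nabla F\odot X$ has rank at most $2$, so $s$ is constant there. Subtracting a constant multiple of $g$, we may assume that $\sigma=0$ near $q$.

Put $\kappa=\sigma-(\tr\sigma)g$. By (\ref{eq:sinjukov}), $\kappa(c',c')$ is constant along every geodesic $c$. At any $x\in M$, the initial vectors of geodesics which pass near $q$ form a non-empty open set, on which the quadratic form $\kappa_x$ vanishes. So $\kappa=0$, and taking the trace gives $\tr\sigma=0$. Thus $\cE_g=\R$, and Theorem~\ref{thm:rigid} applies. \qed
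\end{proof}

\begin{remark}
In \cite{cs} the eigenvalues of $Q_\gamma(F)$ are proposed as natural attributions. For the metrics just constructed and any non-constant $F$, Proposition~\ref{prop:free} shows that the choice of $\gamma$ can produce any orthonormal eigenbasis, together with any eigenvalues of sum $F(p)-F(o)$. The choice of a minimising geodesic in RIG is therefore essential to the meaning of these eigenvalues.
\end{remark}

\section{Conclusion}
We have described the attributions that paths can produce by a system of conservation laws. In dimension at least three, these laws follow from the axioms in Euclidean space, on flat tori and for generic metrics on closed manifolds, so the theorem of Costanza and Simpson has a converse there. On closed manifolds with restricted holonomy $SO(n)$, the only obstruction is a non-proportional metric with the same geodesics. Our argument does not bound the length of the realising curve, nor does it choose the curve continuously in the point to explain. We leave both questions for future work.

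\end{document}
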